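# The truncation bias of recursive Laplace transform inversion

Claude

*Autonomous unpublished manuscript*

**Abstract** Walker (2017) inverts the Laplace transform of a probability distribution by running Newton's recursion on a grid which stops at a point $T$, chosen so that the omitted mass $\varepsilon$ is small. We ask how small it has to be. For any $\varepsilon>0$, as the number of iterations and then the number of grid points tend to infinity, the output converges to a purely atomic distribution. If the target density $g$ is continuous and positive, satisfies a mild bound at the origin and has an exponential tail, the maximal error of this limit is asymptotic to $\pi\sup_t tg(t)/\log(1/\varepsilon)$ as $T\to\infty$. We find the corresponding constant, and the limiting density of the atoms, for all tails of Weibull type. For power tails we show that the error is again of exact order $1/\log(1/\varepsilon)$.

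**Keywords** Recursive estimation · Kullback–Leibler projection · Green potential

## 1 Introduction

Let $G$ be a distribution on $(0,\infty)$ which is known through its Laplace transform $F$. For any distribution $H$ on $(0,\infty)$ write

$$p_H(x)=\int_0^\infty k(x|t)\,\mathrm dH(t),\qquad k(x|t)=te^{-xt}.$$

Then $p=p_G=-F'$ is a known density function. Walker (2017) proposed to simulate from $p$ and to recover the mixing distribution $G$ with the recursion of Newton (2002). Unlike the standard inversion formulas, this always returns a distribution function.

The recursion is computed on a grid covering a bounded interval $(0,T]$. Walker asks that the omitted mass

$$\varepsilon_T=1-G(T)$$

be "suitably small", and leaves the choice of $T$ to a preliminary analysis. It is natural to expect a bias of order $\varepsilon_T$, since this is the error made by conditioning $G$ on $(0,T]$.

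The aim of this paper is to find the actual bias, which is far larger. Suppose that the number of iterations, and then the number of grid points, tend to infinity, so that truncation is the only remaining source of error. If $\varepsilon_T>0$, the limit $G_T$ is a step function on the whole of $(0,T]$. For a gamma density $g$, for example, we prove that

$$\sup_t|G_T(t)-G(t)|\sim\frac{\pi\,\sup_t tg(t)}{\log(1/\varepsilon_T)}\qquad(T\to\infty).$$

So to halve the bias one has, to leading order, to square the omitted mass.

In Sect. 2 we review related work. Sect. 3 describes the algorithm and states the results, and Sect. 4 applies them to some examples. The proofs are in Sect. 5.

## 2 Current results

Consistency of Newton's recursion was proved by Tokdar et al. (2009). Martin and Tokdar (2009) showed that, when the model is misspecified, the recursion converges to the mixture which is closest to the truth in Kullback–Leibler divergence. They assume a moment bound for ratios of kernels, which fails here when $G$ is a gamma distribution. We therefore include a short proof of convergence for the grid algorithm, although the form of the limit is the one they found.

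The closest study of truncation is that of Dixit and Martin (2021), for scale mixtures of uniform densities. There the limit is a multiple of the true mixing distribution inside the retained interval, together with two atoms at the ends. The bias in the mixture is bounded linearly in the omitted probabilities. We shall see that the exponential kernel behaves quite differently.

The description of a best mixture by its gradient function, and the deduction that it is discrete, come from nonparametric maximum likelihood; see Jewell (1982) and Lindsay (1995). Polyanskiy and Wu (2020) use Blaschke products to bound the number of atoms of the maximum likelihood estimator. They obtain the order $\log n$ for Gaussian mixtures with a subgaussian mixing distribution, and note that their argument gives no useful bound for exponential mixtures. In our problem there is no sampling noise in the limit, and we need the local number of atoms with its exact constant.

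An upper bound of order $1/\log(1/\varepsilon_T)$ for the bias is to be expected from Tauberian remainder theory (Korevaar 2004), or from the exponential ill-posedness of Laplace inversion (Epstein and Schotland 2008). Brown and Grabovsky (2024) give sharp results for the related problem of extrapolating a completely monotone function. These are worst case results, and they give no lower bound for a particular approximation such as $G_T$. That lower bound is the main contribution here.

To obtain it we follow a route familiar in rational approximation, from orthogonality relations to a Green equilibrium problem; see Saff and Totik (1997) and Baratchart et al. (2001). The obstacle is that our orthogonality relations contain the unknown weight $1/p_{G_T}$. It is removed in Lemma 2, using the interlacing integration which underlies generalized Wishart matrices (Borodin and Péché 2008; Dieker and Warren 2009).

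## 3 The limit of the truncated algorithm

Let $(x_n)$ be independent samples from $p$, and let the weights $w_n\in(0,1)$ satisfy $\sum w_n=\infty$ and $\sum w_n^2<\infty$. Take the grid $t_j=jT/M$, $j=1,\dots,M$. Walker's equations (9) and (10) update the values $g_n(t_j)$ of a density estimate by means of the trapezoidal rule. If $h_{j,n}$ is $g_n(t_j)$ multiplied by its trapezoidal weight, they read

$$h_{j,n}=h_{j,n-1}\left\{1-w_n+w_n\frac{k(x_n|t_j)}{\sum_i h_{i,n-1}k(x_n|t_i)}\right\}.\tag{1}$$

We take the $h_{j,0}$ to be positive with sum one, and write $G_n$ for the distribution with mass $h_{j,n}$ at $t_j$. Interpolating between grid points makes no difference once $M\to\infty$.

For a distribution $H$ define the gradient function

$$D_H(t)=\int_0^\infty k(x|t)\frac{p(x)}{p_H(x)}\,\mathrm dx .$$

We call $H$ a *projection* of $G$ on a set $A$ if $H$ is carried by $A$ and

$$D_H(t)\le1\quad\text{for all }t\in A.\tag{2}$$

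For any $H'$ carried by $A$ we then have $\int p\log(p_{H'}/p_H)\le\int D_H\,\mathrm dH'-1\le0$. So $p_H$ is the best mixture over $A$ in the Kullback–Leibler sense.

**Theorem 1** *Let $G$ be any distribution on $(0,\infty)$. It has a unique projection $G_{T,M}$ on the grid and a unique projection $G_T$ on $(0,T]$. As $n\to\infty$, $G_n\to G_{T,M}$ almost surely, and as $M\to\infty$, $G_{T,M}\to G_T$ weakly. If $\varepsilon_T>0$ then $G_T$ is purely atomic, and its atoms can accumulate only at $0$.*

When $G$ is continuous, $\sup_t|H(t)-G(t)|$ is a weakly continuous function of $H$. Hence, almost surely,

$$\lim_{M\to\infty}\lim_{n\to\infty}\sup_t|G_n(t)-G(t)|=\Delta_T,\qquad\text{where }\Delta_T=\sup_t|G_T(t)-G(t)|.$$

We call $\Delta_T$ the truncation bias.

For the remaining results we assume that $G$ has a density $g$ which is continuous and positive on $(0,\infty)$, with $g(t)=O(t^{\rho-1})$ as $t\to0$ for some $\rho>0$. We also assume one of the following tail conditions:

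- **(W)** $\log(1/g(t))\sim bt^\kappa$ as $t\to\infty$, for some $b,\kappa>0$;
- **(P)** $t^{1+\alpha}g(t)$ is bounded away from $0$ and $\infty$ on $[1,\infty)$, for some $\alpha>0$.

Write $N_T[t,t']$ for the number of atoms of $G_T$ in $[t,t']$, and put

$$\gamma_\kappa=\frac{\sqrt\pi\,\Gamma(1+\kappa/2)}{\Gamma((1+\kappa)/2)},\qquad\varphi_\kappa(y)=\int_y^1\frac{\kappa r^\kappa}{\sqrt{r^2-y^2}}\,\mathrm dr .$$

**Theorem 2** *Let $g$ be as above and satisfy* (W). *As $T\to\infty$,*

$$\Delta_T\sim\frac{\pi^2}{2\gamma_\kappa}\,\frac{\sup_t tg(t)}{\log(1/\varepsilon_T)}\qquad\text{and}\qquad\|p_{G_T}-p\|_1=\varepsilon_T^{\,\gamma_\kappa+o(1)}.\tag{3}$$

*Moreover, for fixed $0<t<t'$ and $0<v<v'\le1$,*

$$\frac{N_T[t,t']}{\log(1/\varepsilon_T)}\to\frac{\gamma_\kappa}{\pi^2}\log\frac{t'}t,\qquad\frac{N_T[vT,v'T]}{\log(1/\varepsilon_T)}\to\frac{\gamma_\kappa}{\pi^2}\int_v^{v'}\varphi_\kappa(y)\frac{\mathrm dy}y.\tag{4}$$

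**Theorem 3** *Let $g$ be as above and satisfy* (P), *and fix $0<t<t'$. Then both $\Delta_T\log(1/\varepsilon_T)$ and $N_T[t,t']/\log(1/\varepsilon_T)$ stay bounded away from $0$ and $\infty$ as $T\to\infty$.*

Since $\gamma_\kappa>1$, the second part of (3) says that the limit fits $p$ to much better than the omitted mass. Yet it is as poor an estimate of $G$ as such a fit permits. Indeed, Lemma 1 below and (3) show that, under (W), every $H$ with $\|p_H-p\|_1\le\|p_{G_T}-p\|_1$ satisfies

$$\sup_t|H(t)-G(t)|\le(1+o(1))\,\Delta_T .$$

## 4 Illustrations

*Example 1* Let $g$ be the gamma density with shape $a$ and rate $b$. Then $\kappa=1$, $\gamma_1=\pi/2$ and $\varphi_1(y)=\sqrt{1-y^2}$. Hence

$$\Delta_T\sim\frac{\pi a^ae^{-a}}{\Gamma(a)\,bT}.$$

On both of the scales in (4), the atoms have asymptotic density $b\sqrt{T^2-t^2}/(2\pi t)$.

Walker's first example has $a=3/2$, $b=3$ and $T=3$. Table 1 compares the omitted mass with the leading term of the bias for this target. The last row evaluates the asymptotic formula and is not a computation of $\Delta_T$.

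**Table 1** Omitted mass and leading term of the bias for the Ga(3/2, 3) distribution

| | $T=3$ | $T=6$ | $T=12$ | $T=48$ |
|---|---|---|---|---|
| $\varepsilon_T$ | $4.4\times10^{-4}$ | $7.5\times10^{-8}$ | $1.6\times10^{-15}$ | $3.9\times10^{-62}$ |
| $0.484/T$ | 0.16 | 0.081 | 0.040 | 0.010 |

*Example 2* The positive stable density of index $\alpha\in(0,1)$, which is Walker's second example, satisfies (P). The omitted mass is of order $T^{-\alpha}$, while the bias is of exact order $1/\log T$.

*Example 3* For the standard half-normal density we have $\kappa=2$ and $\gamma_2=2$. The omitted mass is $e^{-(1+o(1))T^2/2}$, while $\Delta_T\sim\pi^{3/2}(2e)^{-1/2}\,T^{-2}$.

## 5 Proofs of the theorems

### 5.1 Convergence of (1)

*Proof of Theorem 1* Suppose that $H$ and $H'$ are projections on the same set. By (2), both $\int p\,p_{H'}/p_H$ and $\int p\,p_H/p_{H'}$ are at most $1$. Since $r+1/r>2$ for positive $r\ne1$, we get $p_H=p_{H'}$. So $H=H'$, by the uniqueness of Laplace transforms.

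For existence on the grid, let $H^0$ be uniform on the grid and consider $\int p\log(p_H/p_{H^0})$. The logarithm is at most $\log M$, so this is upper semicontinuous in $H$ and has a finite maximum. At a maximizer $H$,

$$s^{-1}\int p\,\log\{1-s+s\,k(\cdot|t_j)/p_H\}\le0\qquad(0<s\le1/2).$$

Letting $s\to0$, Fatou's lemma gives (2).

Let $h_j$ be the masses of $G_{T,M}$. With sums running over those $j$ for which $h_j>0$, put

$$V_n=\sum_jh_j\log\frac{h_j}{h_{j,n}}\ge0,\qquad r_j=\frac{k(x_n|t_j)}{p_{G_{n-1}}(x_n)},\qquad R_n=\sum_jh_jr_j .$$

Then $V_{n-1}-V_n=\sum_j h_j\log\{1+w_n(r_j-1)\}$. Replace $r_j$ by the smaller number $r_j\min(1,2/R_n)$, which is at most $2/h_j$, and use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. Once $w_n\le1/2$ this gives

$$V_n\le V_{n-1}-w_n\{\min(R_n,2)-1\}+Cw_n^2$$

for a constant $C$.

Write $\mathrm E_n$ for expectation given $x_1,\dots,x_{n-1}$. By (2), $\mathrm E_n(1/R_n)\le1$, and so

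$$\mathrm E_n\min(R_n,2)-1\ge\mathrm E_n\psi(R_n),\qquad\psi(r)=\min(r,2)-2+1/r .$$

The function $\psi$ is non-negative and vanishes only at $r=1$. By the almost supermartingale theorem of Robbins and Siegmund (1971), almost surely $V_n$ converges and $\sum w_n\mathrm E_n\psi(R_n)<\infty$. So there is a subsequence along which $\mathrm E_n\psi(R_n)\to0$ and $G_{n-1}$ converges to some $H$. Fatou's lemma gives $p_H=p_{G_{T,M}}$, so $H=G_{T,M}$ and the limit of $V_n$ is $0$. Hence $G_n\to G_{T,M}$.

Now let $H$ be a weak limit point of $(G_{T,M})_M$ on $[0,T]$, and set $k(x|0)=0$. Approximating $t$ by grid points and using Fatou's lemma, we find that $p_H>0$ and $D_H(t)\le1$ for all $t\in(0,T]$. Integrating this inequality with respect to $H$ gives $1\le H((0,T])$. So $H$ is the projection on $(0,T]$, and $G_{T,M}\to G_T$.

Finally, define

$$\Phi(z)=\int_0^\infty e^{-zx}\left\{\frac{p(x)}{p_{G_T}(x)}-1\right\}\mathrm dx,\qquad\text{so that}\quad D_{G_T}(t)=1+t\Phi(t).\tag{5}$$

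By (2), $\Phi$ is analytic for $\operatorname{Re}z>0$. If $\varepsilon_T>0$ then $G_T\ne G$, so $\Phi$ is not identically zero. Since $\int D_{G_T}\,\mathrm dG_T=1$, condition (2) shows that $G_T$ is carried by the zeros of $\Phi$, which are isolated. □

Note that $\Phi\le0$ on $(0,T]$, so each atom $a<T$ of $G_T$ satisfies

$$\Phi(a)=\Phi'(a)=0.\tag{6}$$

### 5.2 Some lemmas

From now on $g$ satisfies the assumptions of Theorem 2 or Theorem 3. The first lemma is a Tauberian remainder estimate, obtained by the standard extremal function method.

**Lemma 1** *As $L\to\infty$, uniformly in $t>0$ and in $H$ with $\|p_H-p\|_1\le e^{-L}$,*

$$|H(t)-G(t)|\le\frac{\pi^2}{2L}\{tg(t)+o(1)\}.$$

*Proof* We have $\int x^{-i\omega}k(x|t)\,\mathrm dx=\Gamma(1-i\omega)t^{i\omega}$ and $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$. So, with $\Omega=(2/\pi)(L-5\log L)$,

$$\left|\int t^{i\omega}\,\mathrm d(H-G)(t)\right|\le L^{-5}\quad\text{for }|\omega|\le\Omega.$$

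We use the Beurling–Selberg minorant (Vaaler 1985). There is a fixed function $\zeta\ge0$, with integral $\pi$, such that the indicator of any interval $(u,u')$ has a continuous minorant $\chi$ whose Fourier transform vanishes outside $[-\Omega,\Omega]$, and for which

$$\mathbf 1_{(u,u')}(y)-\chi(y)=\zeta(\Omega(u-y))+\zeta(\Omega(y-u'))\qquad(y\ne u,u').$$

If $-L^2\le u<u'\le L^2$ then $\|\chi\|_1=O(L^2)$, and Fourier inversion gives $\int\chi(\log t)\,\mathrm d(H-G)(t)=O(L^{-2})$.

The function $f(y)=e^yg(e^y)$ is continuous and tends to $0$ at $\pm\infty$, so it is bounded and uniformly continuous. Therefore, uniformly in $u$ and $u'$,

$$H((e^u,e^{u'}))\ge G((e^u,e^{u'}))-\frac\pi\Omega\{f(u)+f(u')+o(1)\}.$$

Also $f(\pm L^2)\to0$, and $G$ gives mass $o(1/L)$ to the set $|\log t|\ge L^2$. For $|\log t|<L^2$, the intervals $(-L^2,\log t)$ and $(\log t,L^2)$ now give the two required inequalities. For other $t$, use the interval $(-L^2,L^2)$. □

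The next lemma says that a weighted Laplace transform with prescribed zeros is comparable to a rational function.

**Lemma 2** *Let $W$ be positive, continuous, increasing and log-concave on $[0,\infty)$, with $W(x)=O(e^{\lambda x})$ for every $\lambda>0$. Let $s_0,\dots,s_n$ and $z_1,\dots,z_n$ be positive numbers, not necessarily distinct, and let $\xi$ be a sum of independent exponential variables with rates $s_0,\dots,s_n$. There is a linear combination $q$ of the functions $x^re^{-s_jx}$, with $r$ less than the multiplicity of $s_j$, such that for all $t>0$*

$$u(t):=\int_0^\infty e^{-tx}W(x)q(x)\,\mathrm dx=\omega(t)\frac{\prod_{i=1}^n(t-z_i)}{\prod_{j=0}^n(t+s_j)},$$

*where*

$$1\le\omega(t)\le\frac{\mathrm E\{e^{-t\xi}W(\xi)\}}{W(0)\,\mathrm E\,e^{-t\xi}}.\tag{7}$$

*Proof* Suppose first that the $s_j$ are distinct and the $z_i$ are distinct. For $y_0<\dots<y_n$ and $x_1<\dots<x_n$ put

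$$S(y)=\det[e^{-s_jy_l}]_{j,l=0}^n,\qquad Z(x)=\det[e^{-z_ix_l}]_{i,l=1}^n .$$

Exponentials form a Chebyshev system, so each of these determinants is non-zero and of constant sign. Set $z_0=t$ and define

$$u(t)=\det\left[\int_0^\infty e^{-(z_i+s_j)y}W(y)\,\mathrm dy\right]_{i,j=0}^n .$$

Expansion along the first row shows that $u$ is the Laplace transform of $Wq$, with $q$ of the required form. By Andréief's identity,

$$u(t)=\int_{0<y_0<\dots<y_n}\det[e^{-z_iy_l}]_{i,l=0}^n\;S(y)\prod_{l=0}^nW(y_l)\,\mathrm dy .$$

Put $x_0=0$ and $x_{n+1}=\infty$. Write $x\prec y$ if $x_l<y_l<x_{l+1}$ for $0\le l\le n$, and let $\delta=\sum_{l=0}^n(y_l-x_l)$. Taking the factor $e^{-ty_l}$ out of column $l$, and subtracting adjacent columns, gives

$$\det[e^{-z_iy_l}]_{i,l=0}^n=\prod_{i=1}^n(t-z_i)\int_{x:\,x\prec y}e^{-t\delta}Z(x)\,\mathrm dx .$$

Hence

$$u(t)=\prod_{i=1}^n(t-z_i)\int Z(x)\left\{\int_{y:\,x\prec y}e^{-t\delta}S(y)\prod_{l=0}^nW(y_l)\,\mathrm dy\right\}\mathrm dx.\tag{8}$$

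Integrating column by column, and then adding columns, we also have

$$\int_{y:\,x\prec y}e^{-t\delta}S(y)\,\mathrm dy=\frac{S(x_0,\dots,x_n)}{\prod_j(t+s_j)}.$$

So for each $x$, under the probability density proportional to $S(y)$ on $\{y:x\prec y\}$, the variable $\delta$ has the law of $\xi$.

The intervals $(x_l,y_l)$ are disjoint with total length $\delta$, and $(\log W)'$ is non-negative and decreasing. Therefore

$$1\le\prod_{l=0}^n\frac{W(y_l)}{W(x_l)}\le\frac{W(\delta)}{W(0)}.$$

Insert these bounds in (8), and divide $q$ by the finite non-zero constant $\int Z(x)S(x_0,\dots,x_n)\prod_{l=0}^nW(x_l)\,\mathrm dx$. This gives (7).

In general, approximate the $s_j$ and the $z_i$ by distinct values, and expand $q$ in the successive divided differences of $s\mapsto e^{-sx}$. These converge to a basis of the space in the statement, and they are dominated by a decaying exponential. By (7), $u(t)$ stays bounded for each $t$. The coefficients of $q$ must then stay bounded, since otherwise rescaling would produce a limit $q\ne0$ for which $Wq$ has zero Laplace transform. A convergent subsequence gives the result. □

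Now take $T\ge1$ and write

$$D=D_{G_T},\qquad W=1/p_{G_T},\qquad d=\|p_{G_T}-p\|_1>0,\qquad L=\log(1/d).$$

The letters $c$ and $C$ denote positive constants which do not depend on $T$.

Let $\Psi$ be a rational function with all its poles in $\operatorname{Re}z<0$, and with $\Psi(z)=O(z^{-2})$ at infinity. It is the Laplace transform of a function $\phi$ bounded by $(2\pi)^{-1}\int|\Psi(iy)|\,\mathrm dy$, and $\int t\Psi(t)\,\mathrm dH(t)=\int\phi\,p_H$. So

$$\left|\int t\Psi(t)\,\mathrm d(G-G_T)(t)\right|\le\frac d{2\pi}\int_{-\infty}^\infty|\Psi(iy)|\,\mathrm dy.\tag{9}$$

**Lemma 3** *For $S\ge T$,*

$$\int_T^St\Phi(t)\,\mathrm dG(t)\ge(d-\varepsilon_S)_+^2-\varepsilon_S.\tag{10}$$

*In particular $d\le2\sqrt{\varepsilon_T}$. Under* (P) *we also have $d\ge cT^{-\alpha}$.*

*Proof* Let $\tilde p=\int_0^Sk(\cdot|t)\,\mathrm dG(t)\le p$. Then

$$\int_0^S(D-1)\,\mathrm dG\ge\int\tilde p^{\,2}W-G(S)=\int(\tilde p-p_{G_T})^2W-\varepsilon_S\ge\|\tilde p-p_{G_T}\|_1^2-\varepsilon_S,$$

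by the Cauchy–Schwarz inequality. Since $\|p-\tilde p\|_1=\varepsilon_S$ and $D\le1$ on $(0,T]$, this gives (10). Taking $S=T$ gives the upper bound for $d$.

Under (P), take $\Psi(z)=(z-T)z^r/(z+T)^{r+3}$ in (9), with an integer $r>\alpha$. As $\Psi\le0$ on $(0,T]$, we get

$$\frac d2\ge\int\frac{(v-1)v^{r+1}}{(v+1)^{r+3}}\,\mathrm dG(t),\qquad v=t/T .$$

The integrand is at least $-2^{\alpha-r}v^{\alpha+1}$ for $v\le1$, is positive for $v>1$, and is at least $(3/4)^{r+1}/9$ for $3\le v\le4$. So $d\ge\{c(3/4)^r-C2^{-r}\}T^{-\alpha}$, with $c$ and $C$ independent of $r$. It remains to fix $r$ large. □

Thus $L\ge cT^\kappa$ for large $T$ under (W), while $L$ is of exact order $\log T$ under (P). To treat the two cases together, we write $\theta$ for a non-negative function of $T$ which is **$o(L)$ under (W) and $O(L)$ under (P)**. It may change from one occurrence to the next. In both cases $T\le e^\theta$.

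Since $p_{G_T}$ is decreasing and log-convex, $W$ is increasing and log-concave. Also $W(0)\ge1/T$. For $x\ge1$, restricting the integral in $D(1/x)\le1$ to $[x,2x]$ gives $W(x)p(2x)\le5$. As $p(2x)\ge e^{-\lambda x}\int_0^{\lambda/2}t\,\mathrm dG(t)$, it follows that for $0<\lambda\le1$ and all $x\ge0$,

$$W(x)\le C_\lambda e^{\lambda x},\qquad C_\lambda=14\Big/\int_0^{\lambda/2}t\,\mathrm dG(t).\tag{11}$$

So Lemma 2 applies to $W$.

Let $\lambda=\lambda_T\to0$ so slowly that $\log C_\lambda=o(L)$, and put

$$\tau=\sqrt\lambda,\qquad m=\left\lceil L/\sqrt{\log(1/\tau)}\right\rceil .$$

Then $\log(1/\tau)=o(L)$, $m\to\infty$ and $m=o(L)$. Moreover $\tau^m=o(e^{-CL})$ for every $C$. All statements below are for large $T$.

Let $a_1,\dots,a_N$ be the atoms of $G_T$ in $[\tau,T)$, and define

$$B(z)=\prod_{j=1}^N\frac{z-a_j}{z+a_j},\qquad K(z,a)=\log\left|\frac{z+a}{z-a}\right| .$$

Here $K$ is the Green function of the right half-plane. For $t,a>0$,

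$$K(t,a)\ge2\min(t,a)/\max(t,a).\tag{12}$$

If $t,a\ge\tau$ then $\log\{(t+a)/(t+a-2\lambda)\}\le2\lambda/\max(t,a)\le\tau K(t,a)$. Equivalently,

$$\frac{|t-a|}{t+a-2\lambda}\le\left|\frac{t-a}{t+a}\right|^{1-\tau}.\tag{13}$$

**Lemma 4** *We have $N\le e^\theta$,*

$$\int_0^\infty B(t)^2\left(\frac{t-T}{t+T}\right)^2\frac{t^{m+1}}{(t+1)^{m+2}}\,\mathrm dG(t)\le e^{-L},\tag{14}$$

*and*

$$\int_{T+1}^\infty B^2\,\mathrm dG\ge e^{-L-\theta}.\tag{15}$$

*Proof* Let $t\Psi(t)$ be the integrand in (14). Then $|\Psi(iy)|\le1/(1+y^2)$. The integrand vanishes at the atoms in $[\tau,T]$, so its integral with respect to $G_T$ is at most $\tau^m\le d/2$. Now (14) follows from (9).

By (5) and (11), $|\Phi|\le C_\lambda d$ in the half-plane $\operatorname{Re}z\ge\lambda$. By (6), we may divide $\Phi$ by the squares of the Blaschke factors $(z-a_j)/(z+a_j-2\lambda)$ of this half-plane, and the bound is preserved. With (13), this gives

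$$|\Phi(t)|\le C_\lambda d\,|B(t)|^{2(1-\tau)}\qquad(t\ge T).$$

By the tail condition we can choose $S\ge T$ with $\varepsilon_S\le d^2/8$ and $S\le e^\theta$. Then (10) and Hölder's inequality give

$$\frac{d^2}2\le SC_\lambda d\left(\int_T^SB^2\,\mathrm dG\right)^{1-\tau},$$

so that $\int_T^SB^2\,\mathrm dG\ge e^{-L-\theta}$. By (12), $B^2\le e^{-4\tau N/S}$ on $[T,S]$, and hence $N\le e^\theta$.

Finally, $B^2$ is increasing on $[T,\infty)$, and either tail condition gives $G([T,T+1])\le e^\theta G([T+1,T+2])$. So the integral of $B^2$ over $[T,T+1]$ is at most $e^\theta$ times its integral over $[T+1,T+2]$. This proves (15). □

The last lemma is the main step. It carries the lower bound (15) from beyond $T$ to every group of $2m$ atoms, and so prevents the atoms from being too dense.

**Lemma 5** *Let $J$ be a set of $2m$ indices such that $a_j\ge\sqrt\tau$ for $j\in J$. Let $I$ be the smallest interval containing these atoms, and let $B_J$ be $B$ with the factors $j\in J$ omitted. Then, uniformly in $J$,*

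$$\int_IB_J^2\,\mathrm dG\ge e^{-L-\theta}.$$

*Proof* Apply Lemma 2 with $n=2N-1$. For the $s_j$ take each of $a_1,\dots,a_N$ twice. For the $z_i$ take $a_j$ twice if $j\notin J$ and once if $j\in J$, together with $T$ twice and $\tau$ repeated $2m-3$ times. Thus

$$u(t)=\omega(t)\,B_J(t)^2\,(t-T)^2(t-\tau)^{2m-3}\prod_{j\in J}\frac{t-a_j}{(t+a_j)^2}.$$

By (6), $\int qW(p-p_{G_T})=0$. Since $qW$ is bounded, Fubini's theorem turns this into

$$\int tu(t)\,\mathrm dG(t)=\int tu(t)\,\mathrm dG_T(t).$$

The right side is non-positive, because $u$ is negative on $(0,\tau)$ and vanishes at all the atoms in $[\tau,T]$. Also $u\ge0$ on $[\tau,\infty)\setminus I$. Hence

$$\int_{T+1}^\infty tu\,\mathrm dG\le\int_It|u|\,\mathrm dG+\int_0^\tau t|u|\,\mathrm dG.\tag{16}$$

We estimate the three terms in turn.

For $t\ge T+1$, the bound $\omega\ge1$ gives

$$tu(t)\ge B(t)^2\,\frac{t(t-T)^2(t-\tau)^{2m-3}}{\prod_{j\in J}(t-a_j)}\ge\frac{B(t)^2}{4^m(T+1)^2}.$$

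By (15), the left side of (16) is therefore at least $e^{-L-\theta}$.

For $t\in I$, (7) and (11) give $\omega(t)\le TC_\lambda\prod_j(t+s_j)/(t+s_j-\lambda)$. Use (13) for the atoms outside $J$, and $|t-a_j|/(t+a_j-\lambda)^2\le1/t$ for those in $J$. As $t^2\ge\tau$, we obtain

$$t|u(t)|\le T^3C_\lambda\tau^{-1}|B_J(t)|^{2(1-\tau)}.$$

By Hölder's inequality, the first term on the right of (16) is at most $e^\theta(\int_IB_J^2\,\mathrm dG)^{1-\tau}$.

For $t<\tau$ we have $|t-z_i|\le z_i$, and $\prod z_i/\prod s_j\le T^2\tau^{m-3}$. Since $\mathrm E\,e^{-t\xi}=\prod s_j/(t+s_j)$, the bound (7) gives $|u(t)|\le T^3\tau^{m-3}\,\mathrm E\{e^{-t\xi}W(\xi)\}$. Thus

$$\int_0^\tau t|u|\,\mathrm dG\le T^3\tau^{m-3}\,\mathrm E\{p(\xi)W(\xi)\}.$$

Put $\eta=\tau/(4N)$, and let $\xi'$ be $\xi$ without its first summand. The density of $\xi$ at $x$ is

$$\mathrm E\{s_0e^{-s_0(x-\xi')};\,\xi'<x\}\le Te^{-\eta x}\,\mathrm E\,e^{\eta\xi'}\le Te^{-\eta x}(1-\eta/\tau)^{-2N}\le2Te^{-\eta x}.$$

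So (2) gives $\mathrm E\{p(\xi)W(\xi)\}\le2TD(\eta)/\eta\le8TN/\tau$. The last term of (16) is then at most $e^\theta\tau^m$, which is negligible compared with the left side. The lemma follows. □

### 5.3 Asymptotics of the limit

We shall use the following form of lower semicontinuity. If $\nu_T\to\nu$ vaguely on $(0,\infty)$ and $t_T\to t>0$, then

$$\int K(t,a)\,\mathrm d\nu(a)\le\liminf\int K(t_T,a)\,\mathrm d\nu_T(a).\tag{17}$$

This follows by approximating $K$ from below by continuous functions of compact support.

*Proof of Theorems 2 and 3* We first express the local results in terms of $L$, and then identify $L$.

*Step 1: atoms on a fixed interval.* By Lemma 1, $G_T\to G$ weakly, and an atom of $G_T$ at $s$ has mass at most $\pi^2\{sg(s)+o(1)\}/L$. Since $G_T$ is purely atomic,

$$N_T[t,t']\ge\frac L{\pi^2}\int_{[t,t']}\frac{\mathrm dG_T(s)}{sg(s)+o(1)}=\frac L{\pi^2}\{\log(t'/t)+o(1)\}.\tag{18}$$

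As $m=o(L)$, we can therefore choose sets $J$ in Lemma 5 whose intervals $I$ shrink to the point $1$. The lemma gives points $t_T\to1$ with $B_J(t_T)^2\ge e^{-L-\theta}$; that is,

$$2\sum_{j\notin J}K(t_T,a_j)\le L+\theta.\tag{19}$$

By (12), it follows that $N_T[t,t']=O(L)$.

Under (W), let $\nu$ be a vague limit point of $L^{-1}\sum_j\delta_{a_j}$ on $(0,\infty)$. By (18), $\nu\ge\pi^{-2}\,\mathrm da/a$. By (17) and (19), $2\int K(1,a)\,\mathrm d\nu(a)\le1$. But $K>0$ and $\int_0^\infty K(1,a)\,\mathrm da/a=\pi^2/2$. Hence $\nu=\pi^{-2}\,\mathrm da/a$, and

$$N_T[t,t']\sim\frac L{\pi^2}\log(t'/t).\tag{20}$$

*Step 2: the bias.* Lemma 1 gives $\limsup L\Delta_T\le(\pi^2/2)\sup_ttg(t)$. In the other direction, $G$ is continuous, so $\Delta_T$ is at least half the mass of any atom. Thus

$$\Delta_T\ge\frac{G(t')-G(t)+o(1)}{2N_T[t,t']}.$$

So $\Delta_T$ is of exact order $1/L$. Under (P), both $L$ and $\log(1/\varepsilon_T)$ are of exact order $\log T$, and Theorem 3 is proved.

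Under (W), we use (20), let $t'\to t$, and maximize over $t$. This gives

$$\Delta_T\sim\frac{\pi^2}{2L}\sup_ttg(t).\tag{21}$$

We assume (W) from now on.

*Step 3: atoms on the scale of $T$.* Suppose that $t\ge1$ and that $[t,2t]$ contains at least $2m$ of the $a_j$. Choosing $J$ among them, Lemma 5 gives a point $s\in[t,2t]$ with $\sum_{j\notin J}K(s,a_j)\le L$. By (12), $K(s,a)\ge a/(2t)$ for $a\le2t$, and hence

$$\sum_{a_j\le2t}a_j\le2tL+4mt\le3tL.$$

By (18), this applies with $t=1$. It also shows that no interval $[t,2t]$ with $t\ge1$ contains more than $3L$ of the $a_j$. Summing over dyadic intervals, we see that the measures

$$\mu_T=\frac2L\sum_{j=1}^N\delta_{a_j/T}\qquad\text{satisfy}\qquad\int_0^ry\,\mathrm d\mu_T(y)\le Cr\quad(r\ge1/T).\tag{22}$$

So every sequence $T\to\infty$ has a subsequence along which $\mu_T\to\mu$ vaguely on $(0,\infty)$ and $bT^\kappa/L\to\sigma<\infty$. The measure $\mu$ is carried by $(0,1]$, and $\int y\,\mathrm d\mu(y)<\infty$. Let

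$$U_T(z)=\int K(z,y)\,\mathrm d\mu_T(y),\qquad U(z)=\int K(z,y)\,\mathrm d\mu(y).$$

Uniformly for $v$ in compact subsets of $(0,\infty)$,

$$B(Tv)^2g(Tv)=\exp[-L\{U_T(v)+\sigma v^\kappa+o(1)\}].$$

We claim that

- (a) $U(v)+\sigma v^\kappa\ge1$ for almost every $v>0$;
- (b) $U(v)+\sigma v^\kappa\le1$ for every $v>0$ in the support of $\mu$;
- (c) $U(v)+\sigma v^\kappa\le1$ for some $v\ge1$.

For (a), let $A$ be a compact interval in $(0,\infty)\setminus\{1\}$. By (14) and Jensen's inequality, the average of $U_T(v)+\sigma v^\kappa$ over $A$ is at least $1-o(1)$. The average of $K(v,y)$ over $v\in A$ is continuous in $y$, and is $O(y)$ as $y\to0$. So (22) allows us to pass to the limit, and (a) follows since $A$ is arbitrary. As $U(v)\to0$ when $v\to\infty$, we also learn that $\sigma>0$.

For (b), every neighbourhood of $v$ contains at least a positive multiple of $L$ of the points $a_j/T$. So we can choose $J$ with $I/T$ shrinking to $v$. Since $I$ has length at most $T$, Lemma 5 gives $v_T\to v$ with $B_J(Tv_T)^2g(Tv_T)\ge e^{-L-o(L)}$. Omitting $2m=o(L)$ atoms does not change $\mu$, so (17) gives (b).

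For (c), fix $R>1$ with $\sigma R^\kappa>2$, so that $\varepsilon_{RT}\le e^{-2L}$. By (15), there are $v_T\in[1,R]$ with $B(Tv_T)^2g(Tv_T)\ge e^{-L-o(L)}$. Now apply (17) at a limit point of $(v_T)$.

*Step 4: the equilibrium problem.* For $s>0$ we have the classical integral

$$\int_0^{\pi/2}\log\left|\frac{1+s\sin\phi}{1-s\sin\phi}\right|\frac{\mathrm d\phi}{\sin\phi}=\pi\arcsin\min(s,1).$$

For $s<1$ this follows by differentiating in $s$. For $s\ge1$ it follows by analytic continuation through the upper half-plane, on taking real parts. Substituting $y=r\sin\phi$, we find that the measure

$$\Lambda_r(\mathrm dy)=\frac2{\pi^2}\frac{r\,\mathrm dy}{y\sqrt{r^2-y^2}},\qquad0<y<r,$$

has potential $(2/\pi)\arcsin\min(r/v,1)$ at $v>0$.

Define $\beta$ by $\gamma_\kappa\sigma\beta^\kappa=1$, and put $\mu^*=\beta^{-\kappa}\int_0^\beta\Lambda_r\,\kappa r^{\kappa-1}\,\mathrm dr$. This measure is absolutely continuous, with support $(0,\beta]$, and its potential is

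$$U^*(v)=1-\beta^{-\kappa}\int_0^{\min(v,\beta)}\frac2\pi\arccos(r/v)\,\kappa r^{\kappa-1}\,\mathrm dr .$$

Integration by parts gives

$$\int_0^v\frac2\pi\arccos(r/v)\,\kappa r^{\kappa-1}\,\mathrm dr=\frac{2v^\kappa}\pi\int_0^{\pi/2}\sin^\kappa\phi\,\mathrm d\phi=\frac{v^\kappa}{\gamma_\kappa}.$$

Hence

$$U^*(v)+\sigma v^\kappa=1\ \text{ for }v\le\beta,\qquad U^*(v)+\sigma v^\kappa>1\ \text{ for }v>\beta.\tag{23}$$

We now use the Maria–Frostman domination principle (Armitage and Gardiner 2001, Chap. 5). It states that if the Green potential of a measure is finite-valued, and is bounded above by another Green potential almost everywhere with respect to that measure, then the bound holds throughout the domain.

Both $U$ and $U^*$ are finite in the right half-plane. On the supports of the measures this follows from (b) and (23), and elsewhere from the finiteness of their first moments. By (b) and (23), $U\le U^*$ on the support of $\mu$. By (a) and (23), $U^*\le U$ almost everywhere with respect to $\mu^*$. So $U=U^*$ in the half-plane, and taking Laplacians gives $\mu=\mu^*$.

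Since $\mu$ is carried by $(0,1]$, we have $\beta\le1$. By (c) and (23), $\beta\ge1$. So $\beta=1$ and $\sigma=1/\gamma_\kappa$, whichever subsequence was taken. As $\log(1/\varepsilon_T)\sim bT^\kappa$, we conclude that

$$L\sim\gamma_\kappa\log(1/\varepsilon_T),\qquad\mu_T\to\frac2{\pi^2}\,\varphi_\kappa(y)\,\mathbf 1_{(0,1)}(y)\frac{\mathrm dy}y .$$

Together with (20) and (21), these give (3) and (4). □

## 6 Discussion

We have shown that the omitted mass is a poor guide to the limiting accuracy of the truncated recursion. For the targets covered by Theorems 2 and 3, a bias of size $\delta$ requires an omitted mass which is exponentially small in $1/\delta$. These two theorems concern the Kullback–Leibler projection itself, so they apply equally to any other procedure which converges to it.

The results describe the limit in $n$ followed by the limit in $M$, and they do not say how soon the atoms become visible. In particular, they do not contradict the accurate estimates reported by Walker (2017), whose runs for the gamma and stable examples stop at $n=10^4$, when the weights sum to about 49. They do show that more iterations and a finer grid cannot compensate for a fixed $T$.

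Two questions remain open. One is the time at which the algorithm should be stopped for a given $T$. The other is the exact constant for power tails, where the factors $e^\theta$ in Sect. 5 are no longer negligible.
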